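# The Price of Interpolation in Additive-Error CUR Decompositions: An Exponential Lower Bound for Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large matrix $A$ is often summarized by a product $CUR$, where $C$ holds a few of its columns and $R$ a few of its rows. Drineas, Kannan, and Mahoney showed that $\mathrm{poly}(1/\epsilon)$ columns and rows always suffice for
$$\|A-CUR\|_2\le\epsilon\|A\|_F .$$
Unlike the approximation produced by Gaussian elimination, theirs need not reproduce the columns and rows it selects. Two examples are presented which show how little can be done about this. Call the larger of the ranks of $A-CUR$ on the selected columns and on the selected rows the *defect*. The first example is sparse. It shows that defect $\Omega(1/\epsilon^2)$ is necessary whenever the number of rows is bounded independently of the dimensions of $A$. The second example, our main result, is a $\pm1$ matrix on which every choice of $C$, $U$, and $R$ with the stated accuracy has defect $\Omega(1/\epsilon^2)$ or uses $\exp(\Omega(1/\epsilon^2))$ columns or rows. This holds even for the cut norm. In particular, Gaussian elimination may need exponentially many steps with the best possible pivots. The order of the defect is optimal: when $U$ may depend on all of $A$, exactly $\lceil1/\epsilon^2\rceil-1$ columns and rows are needed in the worst case. Asymptotic statements refer to $\epsilon\to0$.

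## 1 Introduction

We study the limits of the compressed matrix decomposition of Drineas, Kannan, and Mahoney [8]. Their algorithms sample $c$ columns $C$ and $r$ rows $R$ of a real matrix $A$, with probabilities proportional to squared lengths, and compute a $c\times r$ *core* $U$. With high probability,
$$\|A-CUR\|_2\le\epsilon\|A\|_F. \tag{1}$$
Nothing is assumed about $A$. The *size* $s=\max(c,r)$ is $O(1/\epsilon^4)$ for their linear time algorithm and $O(1/\epsilon^8)$ for their constant time algorithm.

An older decomposition has the same form. If the intersection $W$ of $C$ and $R$ is square and invertible, then $CW^{-1}R$ is the *skeleton*, or cross approximation, produced by $s$ steps of Gaussian elimination. It *interpolates*: it agrees with $A$ on every selected column and row. The authors of [8] remark that a core has to act somewhat like a pseudoinverse, but their cores do not interpolate. We ask whether (1) can be achieved with interpolation, or with something close to it.

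To measure closeness, restrict $A-CUR$ to the selected columns and, separately, to the selected rows. The *defect* is the larger of the two ranks. Defect zero means interpolation. If $U$ is the pseudoinverse of a rank $k$ truncation of the (possibly rescaled) intersection, the defect is at most the oversampling $s-k$. Our lower bounds allow arbitrary cores and unlimited computation. For small $\epsilon$ we prove the following.

1. For every bound on the size, there is a $0/1$ matrix on which (1) forces defect $\Omega(1/\epsilon^2)$ within that bound (Theorem 3).
2. There is an $n\times n$ sign matrix, with $n=\exp(\Theta(1/\epsilon^2))$, on which (1) forces either $s=\Omega(n)$, or both $s=\Omega(1/\epsilon^2)$ and defect $\Omega(\sqrt s/\epsilon)$. The same is true for error $\epsilon n^2$ in the cut norm (Theorem 4).
3. For the random matrices used in item 2 the exponent is correct. Once $\ln n$ exceeds a larger multiple of $1/\epsilon^2$, they are likely to have accurate skeletons of size $O(1/\epsilon^2)$ (Theorem 6).
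4. With an unrestricted core, the worst-case size needed for (1) is exactly $\lceil1/\epsilon^2\rceil-1$. Hence the bounds $\Omega(1/\epsilon^2)$ on the defect are tight (Theorems 7 and 8).
5. With the independent samples of [8], a fixed failure probability, and an unrestricted core, the worst-case size is $(1+o(1))\epsilon^{-2}\ln\epsilon^{-2}$. A two-pass algorithm with dimension-free memory is within a constant factor of this (Theorems 9 and 10).

| Matrices | Columns and rows | Core | Worst-case size for (1) |
|---|---|---|---|
| all | sampled | those of [8] | $O(\epsilon^{-4})$ and $O(\epsilon^{-8})$ |
| all | sampled | best | $(1+o(1))\,\epsilon^{-2}\ln\epsilon^{-2}$ |
| all | best | best | $\lceil\epsilon^{-2}\rceil-1$ |
| all | best | defect $o(\epsilon^{-2})$ | no dimension-free bound |
| sign | best | defect $o(\epsilon^{-2})$ | at least $\exp(\Omega(\epsilon^{-2}))$ |

*Figure 1: Summary of the size required.*

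Item 2 is the main result. Sign matrices are the setting of dense cut problems. For them length-squared sampling is uniform and rescaling plays no role. Our example is moreover a constant matrix plus independent noise, so the difficulty cannot be attributed to coherence or to a few exceptional entries.

The theory of skeletons goes back to Goreinov, Tyrtyshnikov, and Zamarashkin [11], and mostly compares a skeleton with the best approximation of a given rank $k$. Some skeleton is within a factor $k+1$ in the Frobenius norm [24], while the known spectral bounds have factors that grow with the dimensions [15]. Regularized cores for incoherent matrices are analyzed in [4]. On the negative side, Boutsidis and Woodruff [2] show that relative Frobenius error needs $\Omega(k/\epsilon)$ columns and rows. Epperly [9] shows that an unweighted pseudoinverse core can lose a constant factor despite oversampling. Ullrich [22] shows that all rank $k$ skeletons can lose a factor of order $k^2$ in the maximum-entry norm. We know of no earlier superpolynomial lower bound for (1) on matrices with entries of equal magnitude, and of no earlier lower bound on the defect of arbitrary cores.

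In items 4 and 5, the orders of growth are those expected from barrier and ridge sampling methods [6, 5]. What we add are the sharp constants and a core suited to the model of [8].

Section 2 collects the background. Sections 3 and 4 describe and analyze the sparse and the dense example. Section 5 gives the matching decompositions, and Section 6 discusses what is left open.

## 2 Review of Relevant Background

### 2.1 Review of Linear Algebra

We write $|x|$ and $|x|_1$ for the Euclidean and $\ell_1$ norms, and $\mathbf 1$ for an all-ones vector. The $i$-th row and $j$-th column of $X$ are $X_{(i)}$ and $X^{(j)}$. Its singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The squared Frobenius distance from $X$ to the matrices of rank at most $k$ is $\sum_{t>k}\sigma_t^2(X)$. For an $n\times n$ matrix let
$$\|X\|_\square=\max_{x,y\in[-1,1]^n}x^TXy\ \le\ n\|X\|_2 .$$
This is within a factor 4 of the cut norm of [10]. For an $n\times n$ sign matrix $\|A\|_F=n$, so (1) implies $\|A-CUR\|_\square\le\epsilon n^2$.

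Repetitions and rescalings can be absorbed into the core. In the lower bounds we therefore take $C=A_{:,\mathcal J}$, $R=A_{\mathcal I,:}$, and $W=A_{\mathcal I,\mathcal J}$ for sets $\mathcal I,\mathcal J$. With $Z=A-CUR$, the two matrices that define the defect are
$$Z_{:,\mathcal J}=C(I-UW),\qquad Z_{\mathcal I,:}=(I-WU)R. \tag{2}$$

### 2.2 Review of Probabilistic Estimates

Part (i) below is a case of the Hanson–Wright inequality [17], and part (ii) is a case of Latała's theorem [12].

**Theorem 1** *There is an absolute integer $a\ge1$ with the following properties.*

*(i) Let $x$ have independent coordinates of mean 0, variance 1, and magnitude at most 3. For a fixed orthogonal projection $P$ of rank $d\ge1$,*
$$\Pr[|Px|^2>ad]\le e^{-d},\qquad \Pr[|Px|^2<d/2]\le2e^{-d/a}.$$

*(ii) If an $N\times N$ matrix $X$ has independent centered entries with fourth moments at most $\mu$, then $\mathbf E\|X\|_2\le a\mu^{1/4}\sqrt N$.*

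We fix $K=128a$ throughout. The next result is Tropp's consequence of Lieb's concavity theorem [21].

**Theorem 2** *For a fixed symmetric matrix $H$ and independent bounded symmetric random matrices $X_t$,*
$$\mathbf E\,\mathrm{Tr}\exp\Big(H+\sum_tX_t\Big)\le\mathrm{Tr}\exp\Big(H+\sum_t\log\mathbf E\,e^{X_t}\Big).$$

## 3 The Sparse Example

### 3.1 The Construction

Fix integers $\beta\ge0$ and $h\ge1$, and let $d=2\beta+1$. Divide $2hd$ rows into $d$ groups of $2h$ rows. Let $B$ be the $2hd\times d$ matrix whose columns are the indicators of the groups, and let
$$A=\begin{pmatrix}B&I\end{pmatrix},\qquad\|A\|_F^2=4hd. \tag{3}$$
An identity matrix bordered by ones is a familiar hard instance for subset selection; see, e.g., [2]. To approximate it well one must average many rows in each group. We show that a small defect leaves too few rows available for averaging.

### 3.2 Analysis of the Error

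**Theorem 3** *Every CUR approximation of (3) with at most $h$ rows, any number of columns, and defect at most $\beta$ satisfies*
$$\|A-CUR\|_2\ge\frac{\|A\|_F}{8\sqrt{\beta+1}} .$$

*Proof:* Let the $t$-th column of $V$ equal $1/h$ on $h$ unselected rows of group $t$, and zero elsewhere. Then $V^TB=I_d$ and $\|V\|_2=h^{-1/2}$. Put $Y=V^TCU$ and $\eta=\|Z\|_2/\sqrt h$.

The first $d$ columns of $V^TZ$ form $I_d-YB_{\mathcal I,:}$. Its columns corresponding to the unit columns $e_i$, $i\in\mathcal I$, form $-Y$. Both matrices therefore have spectral norm at most $\eta$.

Let $\mathcal I_1$ consist of those $i\in\mathcal I$ whose unit column is selected, and let $\mathcal I_2=\mathcal I\setminus\mathcal I_1$. Then $-Y_{:,\mathcal I_1}$ is a submatrix of $V^TZ_{:,\mathcal J}$, so its rank is at most $\beta$. The rows of $W$ in $\mathcal I_2$ vanish on all selected unit columns, so $\mathrm{rank}\,W\le|\mathcal I_1|+d$. Since $R=Z_{\mathcal I,:}+WUR$ has full row rank, it follows that $|\mathcal I_2|\le\beta+d=3\beta+1$.

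Choose an orthogonal projection $P$ of rank $d-\beta=\beta+1$ with $PY_{:,\mathcal I_1}=0$. Then
$$P=P(I_d-YB_{\mathcal I,:})+PY_{:,\mathcal I_2}B_{\mathcal I_2,:}.$$
Taking Frobenius norms gives $\sqrt{\beta+1}\le\eta\sqrt{\beta+1}+\eta\sqrt{3\beta+1}$, so $\eta\ge1/(1+\sqrt3)$. The theorem follows from $\sqrt h=\|A\|_F/(2\sqrt d)$. ⋄

## 4 The Dense Example

### 4.1 The Construction

Let $\mathcal D(n,\theta)$ be the distribution of an $n\times n$ matrix with independent $\pm1$ entries of mean $\theta$. Our example is drawn from $\mathcal D(n,4\epsilon)$.

We first explain why it is hard. An accurate approximation must recover the mean without amplifying the noise in $C$ and $R$, and this forces $\|U\|_2=O(\epsilon)$. Such a core cannot invert $W$ on directions whose singular values are much smaller than $1/\epsilon$. A typical $N\times N$ random matrix has $\ell$ singular values of size $O(\ell/\sqrt N)$. The decomposition may search among $n^{2N}$ submatrices for an exception, but an exception has probability at most $3e^{-\ell^2}$. Taking $\ell$ of order $\sqrt N/\epsilon$, the search fails until $\ln n$ is of order $1/\epsilon^2$.

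### 4.2 Analysis of the Submatrices

Two lemmas precede the main theorem. The first supplies the quadratic exponent just used. Szarek [20] proved such a bound for Gaussian matrices. For subgaussian matrices, the quadratic exponent is known for the least singular value [13], and a linear exponent for intermediate singular values under an anticoncentration assumption [23]. We need the quadratic exponent for intermediate singular values, so we include a proof. Like [23], it studies the inverse through distances from rows to spans of other rows.

**Lemma 1** *Let $X$ be an $N\times N$ matrix with independent entries of mean 0, variance 1, and magnitude at most 2. For every positive integer $\ell$ with $\ln N\le\ell\le N/(2K)$,*
$$\Pr\big[\sigma_{N-\ell}(X)>K\ell/\sqrt N\big]\le3e^{-\ell^2}.$$

*Proof:* Replace $X$ by $\sqrt{1-\eta^2}X+\eta G$, where $G$ has independent entries uniform on $[-\sqrt3,\sqrt3]$, and let $\eta\to0$ at the end. We may thus assume that $X$ is almost surely invertible, with entries bounded by 3. Let $Y=X^{-1}$ and $M=K\ell$. We compare two tails of the singular values of $Y$.

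For the first tail, fix $\lfloor N/(2\ell)\rfloor\ge N/(4\ell)$ disjoint sets of $2\ell$ row indices. For such a set $L$, let the $2\ell$ orthonormal columns of $Q$ span the orthogonal complement of the rows outside $L$. Since $XY=I$,
$$Y_{:,L}=Q\,(X_{L,:}Q)^{-1}.$$
Call $L$ good if $\|X_{L,:}Q\|_F^2\le4a\ell^2$. Condition on the rows outside $L$ and apply Theorem 1(i) to the entries of $X_{L,:}$, with a projection of rank $4\ell^2$. This shows that $L$ is bad with probability at most $e^{-4\ell^2}$. By Markov's inequality, at least half of the sets are good, except with probability $2e^{-4\ell^2}$.

If $L$ is good, the inequality of arithmetic and harmonic means shows that the $\ell$ smallest squared singular values of $Y_{:,L}$ sum to at least $\ell^2/(4a\ell^2)$. Every matrix of rank at most $\ell$ therefore has squared Frobenius distance at least $1/(4a)$ from $Y$ on the columns in $L$. Summing over the good sets,
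$$\sum_{t>\ell}\sigma_t^2(Y)\ge\frac{N}{32a\ell}=\frac{4N}{M}. \tag{4}$$

For the second tail, delete the first $M$ rows of $X$. Then, as long as possible, delete a row whose squared distance from the span of the other remaining rows is less than $M/2$.

Consider a fixed sequence $i_1,\dots,i_M$ of further deletions. The conditions for deleting $i_2,\dots,i_M$ do not involve row $i_1$. Given all other rows, the condition for deleting $i_1$ has probability at most $2e^{-M/a}$, by Theorem 1(i), because the relevant span has codimension at least $M$. Repeating this argument and summing over sequences, the probability of $M$ further deletions is at most
$$\big(2Ne^{-128\ell}\big)^M\le e^{-\ell^2}.$$

Otherwise the process stops after fewer than $2M$ deletions in all. Let $P$ project onto the span of the remaining rows. For a deleted index $i$ we have $PY^{(i)}=0$. The other vectors $PY^{(i)}$ form the basis dual to the remaining rows. Their lengths are the reciprocals of the distances tested above, so $|PY^{(i)}|^2\le2/M$. Since $I-P$ has rank less than $2M$,
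$$\sum_{t>2M}\sigma_t^2(Y)\le\|PY\|_F^2\le\frac{2N}{M}. \tag{5}$$
Subtracting (5) from (4) gives $2M\sigma_{\ell+1}^2(Y)\ge2N/M$. The lemma follows since $\sigma_{N-\ell}(X)=1/\sigma_{\ell+1}(Y)$. ⋄

The second lemma lists everything that the lower bound uses about the matrix.

**Lemma 2** *There is an absolute constant $b\in(0,1)$ such that, for sufficiently large $n$ and $n^{-1/3}\le\theta\le1/2$, a matrix $A\sim\mathcal D(n,\theta)$ has the following properties with probability at least $9/10$.*

*(a) $\|A-\theta\mathbf 1\mathbf 1^T\|_2\le K\sqrt n$.*

*(b) Every row sum and column sum lies in $[\theta n/2,\,2\theta n]$.*

*(c) If $x$ has at most $bn$ nonzero coordinates, then $|Ax|_1\ge bn|x|$ and $|A^Tx|_1\ge bn|x|$.*

*(d) For every $N$, every $N\times N$ submatrix $W$, and every integer $\ell$ with $2\sqrt{N\ln n}\le\ell\le N/(2K)$, the matrix $W$ has at least $\ell$ singular values that are at most $K\ell/\sqrt N$.*

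*Proof:* By Theorem 1(ii) and Markov's inequality, (a) fails with probability at most $1/64$. By Hoeffding's inequality, (b) fails with probability at most $4ne^{-\theta^2n/8}=o(1)$.

For (c), let $h=\lfloor n/2\rfloor$ and let $D$ have the rows $A_{(2i-1)}-A_{(2i)}$, $i\le h$. Then $|Ax|_1\ge|Dx|_1$. The entries of $D$ are independent and symmetric, with variance $v=2(1-\theta^2)\ge3/2$ and fourth moment $4v\le3v^2$. For a fixed unit vector $x$, each coordinate of $Dx$ thus has variance $v$ and fourth moment at most $3v^2$. By the Paley–Zygmund inequality, its magnitude is at least $1/2$ with probability at least $1/12$. By Hoeffding's inequality,
$$|Dx|_1\ge h/48\ge n/100$$
except with probability $e^{-h/288}$.

The unit vectors with at most $bn$ nonzero coordinates have a $1/(200K)$-net with at most $(600eK/b)^{bn}$ points. Choose $b\le1/200$ so that this is at most $e^{n/1000}$. The displayed bound then holds on the whole net with probability $1-o(1)$. Under (a) we have $|Dz|_1\le Kn|z|$ for all $z$, since the mean cancels in $D$. Hence $|Dx|_1\ge n/200$ for all the unit vectors in question. The same argument applies to $A^T$.

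For (d), apply Lemma 1 to $X=(W-\theta\mathbf 1\mathbf 1^T)/\sqrt{1-\theta^2}$. The shift has rank one, so $\sigma_{N-\ell+1}(W)\le\sigma_{N-\ell}(X)$. The total failure probability is at most
$$\sum_{N\ge1}N\cdot n^{2N}\cdot3n^{-4N}=o(1).$$
⋄

### 4.3 Analysis of the Error

We can now prove the main theorem. It counts large singular values of the error on the selected columns or rows, so it also rules out approximate interpolation.

**Theorem 4** *There are absolute constants $\gamma,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $\epsilon^{-3}\le n\le\exp(\gamma/\epsilon^2)$. With probability at least $9/10$ over $A\sim\mathcal D(n,4\epsilon)$, every CUR approximation of size $s\le\gamma n$ with*
$$\|A-CUR\|_\square\le\epsilon n^2 \tag{6}$$
*has $s\ge\gamma/\epsilon^2$ and defect at least $\gamma\sqrt s/\epsilon$. Indeed, one of the matrices in (2) has at least $\gamma\sqrt s/\epsilon$ singular values that are at least $\gamma\sqrt n$.*

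*Proof:* Fix $A$ with the properties in Lemma 2, where $\theta=4\epsilon$. Put
$$\Lambda=9/b^2,\qquad\gamma_1=1/(32K\Lambda),\qquad\gamma=\gamma_1^2/4 .$$
The properties are invariant under transposition, so we may assume $c=s$.

First we bound the core. The convex set $\{C^Tx:x\in[-1,1]^n\}$ has support function $|Cz|_1$. By (c), it contains the Euclidean ball of radius $bn$. So does $\{Ry:y\in[-1,1]^n\}$, and therefore $\|CUR\|_\square\ge b^2n^2\|U\|_2$. By (a), $\|A\|_\square\le4\epsilon n^2+Kn^{3/2}\le8\epsilon n^2$ when $\epsilon_0$ is small. Together with (6) this gives
$$\|U\|_2\le\Lambda\epsilon. \tag{7}$$

Next we bound the size. By (b) and (6),
$$\epsilon n^2\le\mathbf 1^TCUR\,\mathbf 1\le(8\epsilon n\sqrt s)^2\,\|U\|_2 .$$
With (7) we obtain
$$s\ge\frac1{64\Lambda\epsilon^2}. \tag{8}$$

Finally, let $\ell=\lceil\gamma_1\sqrt s/\epsilon\rceil$. For $\epsilon_0\le\gamma_1$ we have $\ell\le2\gamma_1\sqrt s/\epsilon$. The assumption on $n$ gives $\ell\ge2\sqrt{s\ln n}$, and (8) gives $\ell\le16\gamma_1\sqrt\Lambda\,s\le s/(2K)$. Add rows to $W$ to form an $s\times s$ submatrix of $A$, and apply (d). There is an $\ell$-dimensional subspace on which
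$$|Wz|\le\frac{K\ell}{\sqrt s}|z|\le\frac{2K\gamma_1}{\epsilon}|z| .$$
On this subspace, (7) gives $|UWz|\le|z|/2$. Hence, by (2) and (c),
$$|Z_{:,\mathcal J}\,z|\ge n^{-1/2}\,|C(z-UWz)|_1\ge\tfrac b2\sqrt n\,|z| .$$
Thus $Z_{:,\mathcal J}$ has $\ell$ singular values that are at least $b\sqrt n/2\ge\gamma\sqrt n$. ⋄

Skeletons have defect zero. Taking $\epsilon=\sqrt{\gamma/\ln n}$ therefore gives the following corollary.

**Theorem 5** *For every sufficiently large $n$ there is an $n\times n$ sign matrix $A$ such that, after any sequence of at most $\gamma n$ steps of Gaussian elimination, the Schur complement has spectral norm greater than $\sqrt{\gamma/\ln n}\;\|A\|_F$.*

By Lemma 2(a), the same matrix is within $K\|A\|_F/\sqrt n$ of a matrix of rank one. Theorem 5 covers every pivoting rule, including complete pivoting, maximal volume, and randomized pivoting.

### 4.4 Analysis of Larger Dimensions

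The upper limit on $n$ in Theorem 4 is necessary, up to the constant in the exponent. A larger random matrix contains every small pattern, and one pattern makes a good intersection.

**Theorem 6** *There is an absolute constant $\Gamma$ such that, for sufficiently small $\epsilon$ and $n\ge\exp(\Gamma/\epsilon^2)$, a matrix $A\sim\mathcal D(n,4\epsilon)$ has a skeleton of size $O(1/\epsilon^2)$ satisfying (1), with probability at least $9/10$.*

*Proof:* Let $\theta=4\epsilon$, and let $N$ be a power of 4 with $20K^2/\epsilon\le\sqrt N\le40K^2/\epsilon$. A Kronecker power of $\mathbf 1\mathbf 1^T-2I_4$ is an $N\times N$ sign matrix $H$ with $H^TH=NI$ and $H\mathbf 1=\sqrt N\,\mathbf 1$.

Replace each entry of $H$ independently by $+1$ with probability $\theta$. The result has mean $(1-\theta)H+\theta\mathbf 1\mathbf 1^T$, and its centered entries have fourth moments at most $16\theta$. By Theorem 1(ii), for small $\theta$ some outcome has the form
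$$W=V+\theta\mathbf 1\mathbf 1^T,\qquad\|V-H\|_2\le\sqrt N/4 .$$
Then $\|V^{-1}\|_2\le4/(3\sqrt N)$ and $\|V^{-1}-H^{-1}\|_2\le1/(3\sqrt N)$. In particular $\rho=\mathbf 1^TV^{-1}\mathbf 1\ge2\sqrt N/3$. With $g=1/(1+\theta\rho)$ we have $\theta g\le3/(2\sqrt N)$ and $W^{-1}=V^{-1}-\theta gV^{-1}\mathbf 1\mathbf 1^TV^{-1}$. Consequently
$$\|W^{-1}\|_2\le\frac4{\sqrt N},\qquad\theta|W^{-1}\mathbf 1|,\ \theta|W^{-T}\mathbf 1|\le\frac2{\sqrt N},\qquad\theta-\theta^2\mathbf 1^TW^{-1}\mathbf 1=\theta g. \tag{9}$$

On the first $N$ rows, each column of $A$ matches a given column of $W$ with probability at least $4^{-N}$. Hence $W$ occurs as a submatrix, except with probability $N\exp(-4^{-N}\lfloor n/N\rfloor)$. This is below $1/20$ for large $\Gamma$. Property (a) fails with probability at most $1/64$.

When both events hold, each of $A$, $C$, and $R$ is a constant matrix with entries $\theta$, plus a matrix of norm at most $K\sqrt n$. Expanding the product and using (9),
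$$\|A-CW^{-1}R\|_2\le K\sqrt n+\big(\tfrac32+4K+4K^2\big)\frac n{\sqrt N}\le\epsilon n .$$
⋄

## 5 The Matching Decompositions

We now drop the interpolation requirement. Throughout this section $A$ is an arbitrary nonzero real matrix. We write $P_C$ and $P_R$ for the orthogonal projections onto the column space of $C$ and the row space of $R$.

### 5.1 Analysis of the Best Choice

The first lemma shows that columns and rows can be chosen separately. It is due to Parrott [16] without the rank constraint and to Sou and Rantzer [18] with it. We include a short proof.

**Lemma 3** *For all $C$, $R$, and $k$,*
$$\min_{\mathrm{rank}\,U\le k}\|A-CUR\|_2=\max\{\sigma_{k+1}(A),\ \|A-P_CA\|_2,\ \|A-AP_R\|_2\}.$$

*Proof:* Each term on the right is a lower bound. By scaling and compactness, it suffices to achieve error less than 1 when all three terms are less than 1.

In orthonormal bases adapted to $P_C$ and $P_R$, write $A=\begin{pmatrix}X&B\\D&E\end{pmatrix}$. Subtracting $CUR$ allows us to subtract from $X$ any matrix $X'$ of rank at most $k$. Consider $\begin{pmatrix}I&A\\A^T&I\end{pmatrix}$, which has at most $k$ nonpositive eigenvalues. Its principal submatrix $\begin{pmatrix}I&E\\E^T&I\end{pmatrix}$ is positive definite. Write the Schur complement of this submatrix as $\begin{pmatrix}P&\tilde X\\\tilde X^T&Q\end{pmatrix}$.

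The two bounds on the projection errors give $P,Q\succ0$. By additivity of inertia, $P^{-1/2}\tilde XQ^{-1/2}$ has at most $k$ singular values that are at least 1. Subtracting $X'$ from $X$ replaces $\tilde X$ by $\tilde X-X'$ and leaves $P$ and $Q$ unchanged. Choose $X'$ to remove those singular values. The whole matrix becomes positive definite, which means that the error is less than 1. ⋄

The next lemma uses a barrier of the kind introduced for restricted invertibility [19]. For spectral column selection by the related method of interlacing polynomials, see [3].

**Lemma 4** *For every integer $s\ge0$, some set of at most $s$ columns satisfies $\|A-P_CA\|_2^2\le\|A\|_F^2/(s+1)$.*

*Proof:* Let $\|A\|_F=1$, and let $G=A^T(I-P_C)A$ have eigenvalues $\lambda_i$. For $u\|G\|_2<1$ define $\Phi_u(G)=\sum_i\lambda_i/(1-u\lambda_i)$. We maintain $u\|G\|_2<1$ and $\Phi_u(G)\le1$ after $u$ steps. This holds for $u=0$, and it implies $\|G\|_2\le1/(u+1)$.

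Selecting a column $j$ with $G_{jj}>0$ replaces $G$ by $G'=G-Ge_je_j^TG/G_{jj}$. If $G$ has rank at most one, we can reach zero and stop. Otherwise every term of $\Phi_u(G)$ is less than 1, so $(u+1)\|G\|_2<1$. For $v\le u+1$ let $H=G(I-vG)^{-1}$. The matrix determinant lemma gives
$$\det(I-vG')=\det(I-vG)\,H_{jj}/G_{jj}.$$
Take logarithmic derivatives, using $dH/dv=H^2$, to obtain $\Phi_v(G')=\mathrm{Tr}\,H-(H^2)_{jj}/H_{jj}$. At $v=u+1$, some $j$ therefore achieves
$$\Phi_{u+1}(G')\le\mathrm{Tr}\,H-\mathrm{Tr}\,H^2/\mathrm{Tr}\,H .$$
The eigenvalues $h_i$ of this $H$ satisfy $\sum_ih_i/(1+h_i)=\Phi_u(G)\le1$. By Cauchy–Schwarz, $(\sum_ih_i)^2\le\sum_ih_i(1+h_i)$. Hence $\Phi_{u+1}(G')\le1$. ⋄

**Theorem 7** *For every $A$ and $s$ there are at most $s$ columns and at most $s$ rows such that, for every $k$, some core of rank at most $k$ satisfies*
$$\|A-CUR\|_2\le\max\Big\{\sigma_{k+1}(A),\ \frac{\|A\|_F}{\sqrt{s+1}}\Big\}.$$
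*For $0<\epsilon<1$, the least size that achieves (1) for all matrices is $\lceil1/\epsilon^2\rceil-1$.*

*Proof:* Apply Lemma 4 to $A$ and $A^T$, and then Lemma 3. Conversely, an approximation of $I_{s+1}$ of size $s$ has rank at most $s$, so its error is at least $1=\|I_{s+1}\|_F/\sqrt{s+1}$. ⋄

In [8] the best rank $k$ error and the sampling error are added, whereas here only the larger one appears. Since the defect never exceeds the size, Theorems 3, 4, and 7 also determine the optimal defect.

**Theorem 8** *Let $\epsilon$ be sufficiently small and let $s\ge1/\epsilon^2$ be an integer. The least $\beta$ such that every matrix admits (1) with size at most $s$ and defect at most $\beta$ is $\Theta(1/\epsilon^2)$, uniformly in $s$. The same holds for the class of sign matrices, provided that $s\le\exp(\gamma/(2\epsilon^2))$.*

### 5.2 Analysis of the Sampling Step

Normalize $\|A\|_F=1$, discard zero rows and columns, and let $p_i=|A_{(i)}|^2$ and $q_j=|A^{(j)}|^2$. As in [8], draw $s$ rows from $p$ and $s$ columns from $q$, all independently. Let $S$ have the rows $e_i^T/\sqrt{sp_i}$ and $T$ the columns $e_j/\sqrt{sq_j}$ for the indices drawn. Put $C=AT$ and $R=SA$.

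**Lemma 5** *Let $z_1,\dots,z_s$ be independent copies of a random vector $z$ with $|z|\le1$. Let $G=\mathbf E\,zz^T$ and $X=\kappa\sum_tz_tz_t^T-s(e^\kappa-1)G$. Then $\mathbf E\,e^{\lambda_{\max}(X)}$ is at most $s+1$ if $\kappa<0$, and at most $2s+1$ if $\kappa=1$.*

*Proof:* By convexity, $e^{\kappa zz^T}\preceq I+(e^\kappa-1)zz^T$. Hence $\log\mathbf E\,e^{\kappa zz^T}\preceq(e^\kappa-1)G$, and Theorem 2 gives $\mathbf E\,\mathrm{Tr}(e^X-I)\le0$. On the other hand,
$$\mathrm{Tr}(e^X-I)\ge e^{\lambda_{\max}(X)}-1-\sum_{\lambda_i(X)<0}\min(1,|\lambda_i(X)|).$$
If $\kappa<0$, there are at most $s$ negative eigenvalues. If $\kappa=1$, their magnitudes sum to at most $s(e-1)\mathrm{Tr}\,G\le2s$. ⋄

**Theorem 9** *With probability at least $1-2(s+1)e^{-s\epsilon^2}$, for every $k$ some core of rank at most $k$ satisfies*
$$\|A-CUR\|_2\le\max\{\sigma_{k+1}(A),\ \epsilon\|A\|_F\}.$$
*For fixed $\delta\in(0,1)$ and $\epsilon\to0$, the least $s$ for which the samples of every matrix admit (1) with probability at least $1-\delta$ is $(1+o(1))\epsilon^{-2}\ln\epsilon^{-2}$.*

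*Proof:* Apply Lemma 5 with $z=A^{(j)}/\sqrt{q_j}$ and $\kappa<0$. If $\|A-P_CA\|_2>\epsilon$, testing $X$ on a unit vector orthogonal to $C$ gives $\lambda_{\max}(X)>s(1-e^\kappa)\epsilon^2$. By Markov's inequality, on letting $\kappa\to-\infty$, this event has probability at most $(s+1)e^{-s\epsilon^2}$. The rows are treated in the same way, and Lemma 3 gives the upper bound.

For the lower bound take $I_d$ with $d=\lceil1/\epsilon^2\rceil-1$. Missing any column causes error at least $1>\epsilon\sqrt d$. Collecting all $d$ columns with a fixed positive probability takes $(1-o(1))d\ln d$ draws. ⋄

The cores above depend on all of $A$. At the cost of a constant factor, the core can instead be computed from the intersection and the sampling probabilities. We use the device of zeroing large entries from [1], with the threshold that Menand, Waingarten, and Woodruff [14] use for eigenvalue estimation at a sample size of the same order.

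Let $0<\delta<1$, $L=\ln(24s/\delta)$, and $\tau=\sqrt{L/s}$. Obtain $B$ from $A$ by zeroing the entries with $|A_{ij}|>\sqrt{p_iq_j}/\tau$. Put $\Psi=SBT$, and let $U$ be the pseudoinverse of $\Psi$ after its singular values below $\tau$ are set to zero.

This takes two passes over the entries and $O(s^2)$ words of memory. The first pass draws the indices, by reservoir sampling of entries in proportion to their squares. The second collects the intersection and the lengths of the selected rows and columns.

**Theorem 10** *With probability at least $1-\delta$, this core satisfies*
$$\|A-CUR\|_2\le82\sqrt{\ln(24s/\delta)/s}\;\|A\|_F .$$

*Proof:* Let $F$ be a fixed matrix with $|F^{(j)}|^2\le q_j$ for all $j$. By Lemma 5 with $\kappa=1$ and $\kappa=-1$, each of the inequalities
$$\|FT\|_2^2\le2\|F\|_2^2+\tau^2,\qquad FF^T\preceq2(FTT^TF^T+\tau^2I) \tag{10}$$
fails with probability at most $3se^{-L}=\delta/8$. The corresponding statements hold for $S$.

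Let $\Delta=A-B$. We have $\sum_j|\Delta_{ij}|\sqrt{q_j}\le\tau\sum_jA_{ij}^2/\sqrt{p_i}=\tau\sqrt{p_i}$, and symmetrically for columns. Schur's test gives $\|\Delta\|_2\le\tau$. By (10), $\|\Delta T\|_2$ and $\|S\Delta\|_2$ are at most $2\tau$.

Put $M=BTT^TB^T+\tau^2I$, $X=T^TB^TM^{-1}B$, and $E=B-BTX=\tau^2M^{-1}B$. By (10),
$$X^TX+E^TE/\tau^2=B^TM^{-1}B\preceq2I ,$$
so $\|X\|_2\le\sqrt2$ and $\|E\|_2\le\sqrt2\,\tau$.

Call row $i$ light if $|(BT)_{(i)}|^2\le3p_i$. The ratio $|(BT)_{(i)}|^2/p_i$ is a sum of independent terms in $[0,1/L]$ and has mean at most 1. It exceeds 3 with probability at most $e^{(e-1)L-3L}\le e^{-L}$. Thus all sampled rows are light, except with probability $\delta/8$. A light row has $|E_{(i)}|\le(1+\sqrt6)\sqrt{p_i}\le4\sqrt{p_i}$. Condition on $T$ and apply the row form of (10) to $E/4$, with its other rows zeroed. This gives $\|SE\|_2\le5\tau$.

By symmetry, $B=YSB+E'$ with $\|Y\|_2\le\sqrt2$ and $\|E'T\|_2\le5\tau$. We have used eight events, each failing with probability at most $\delta/8$. When all hold,
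$$\|A-CX\|_2=\|\Delta+E-\Delta TX\|_2\le6\tau,\qquad\|R-\Psi X\|_2\le7\tau,\qquad\|C-Y\Psi\|_2\le7\tau .$$
The last bound and the definition of $U$ give $\|C(I-U\Psi)\|_2\le9\tau$ and $\|CU\|_2\le9$. The theorem follows from the identity
$$A-CUR=(A-CX)+C(I-U\Psi)X-CU(R-\Psi X).$$
⋄

## 6 Discussion and Conclusion

For a sign matrix and $\tau\le1$, the algorithm of Theorem 10 zeroes no entries. It samples uniformly and takes a truncated pseudoinverse of the intersection. Comparing it with Theorem 4 isolates the effect of truncation. With truncation, $O(\epsilon^{-2}\log(1/\epsilon))$ random columns and rows suffice. If the intersection must be inverted exactly, even the best $\exp(\gamma/(2\epsilon^2))$ may not.

The gap resembles one in weak regularity, where $O(1/\epsilon^2)$ cut matrices suffice [10] but a partition may need $\exp(\Omega(1/\epsilon^2))$ parts [7]. Here the cause is the small singular values of square random matrices.

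Our results concern the spectral guarantee (1) and its cut norm relaxation; we have not treated the Frobenius guarantee of [8]. Also, Theorem 6 establishes the threshold $\exp(\Theta(1/\epsilon^2))$ only for our random matrices. We do not know whether every sign matrix has a skeleton satisfying (1) of size $\exp(O(1/\epsilon^2))$, or of any size depending on $\epsilon$ alone. By Theorem 3, no such bound holds for arbitrary matrices.
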